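\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\done}{\hspace*{\fill}$\Box$}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Heavy-traffic Limit of a Three-queue Markovian Polling System with Threshold Service Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the heavy-traffic theorem of Liu, Chu and Wu for a three-queue preemptive priority polling system with Poisson arrivals, exponential services, instantaneous switches and a fixed threshold $N$. Only the arrival rate of the lowest-priority queue is raised to its critical value. In the limit, the scaled length of that queue is exponential and independent of the other two queues, which are distributed as in a priority system with $N$-policy vacations. The proof has two steps. An exact workload identity gives the tightness of the stable queues and the exponential limit. A telescoping sum of the balance equations then gives the vacation model and the independence at once. No asymptotic expansion, kernel method or Poisson equation is used, and the vacation model is never solved.
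\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Threshold policies are used in communication systems in which one server carries several kinds of traffic. They favour delay-sensitive traffic while leaving the server free to work on other traffic until a backlog builds up. Such policies were analyzed for ATM networks by Lee and Sengupta \cite{Lee1993}, and for a two-queue polling model by Boxma, Koole and Mitrani \cite{Boxma1995}.

Later, Liu, Chu and Wu \cite{Liu2014} considered a Markovian model with three queues, of which only the one with the lowest priority becomes critically loaded. Their main result \cite[Theorem 1]{Liu2014} is a product-form limit for the stationary queue lengths. They derive it by singular perturbation, following Morrison and Borst \cite{Morrison2010} and Boon and Winands \cite{Boon2014}. A smooth expansion of the stationary probabilities is postulated, the terms of order zero and one are treated by the kernel method, and the terms of order two yield a differential equation. We know of no other derivation for this model.

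Related limits are known for queues driven by an external Markov environment. Thorsdottir and Verloop \cite{Thorsdottir2016} treat finite environments. Countable ones are treated by Hurtado-Lange and Grosof \cite{Hurtado2026}, through the Poisson equation, and by Curtis, Grosof and Iravani \cite{Curtis2026}, under tail conditions on a near-inverse of the generator. These results do not apply directly here, because the two stable queues do not evolve autonomously: they regain the server whenever the third queue empties.

We prove the theorem of \cite{Liu2014} in full by reversing the order of its derivation. The law of the critically loaded queue is found first, from the workload. Since its limit has no atoms, every single value of that queue length has vanishing probability. When the balance equations are added over a range of such values, all terms due to the critically loaded queue cancel except at the two ends. What remains in the limit is the balance equation of the vacation model. Thus no expansion has to be assumed, and no correction term has to be computed or estimated.

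Several ingredients come from earlier work. The workload is offered as an informal explanation of the exponential limit in \cite[Section 4.5]{Liu2014}. Our workload identity is a form of the Pollaczek--Khinchine formula and of work decomposition \cite{Boxma1987}. We derive it with an exponential test function, as in the basic adjoint relationship approach \cite{Braverman2023} and the transform method \cite{Hurtado2020}. The closest precedent for our last step is \cite[Proposition 5.2]{Thorsdottir2016}, where independence follows because a limiting transform is an invariant vector of a finite environment.

Section \ref{sec2} describes the model, and Section \ref{sec3} establishes the workload identity. The theorem is proved in Section \ref{sec4}, and Section \ref{sec5} concludes. The tail asymptotics in \cite[Section 5]{Liu2014} are separate results about the vacation model and are not considered here.

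\section{Model Description}\label{sec2}

One server attends three queues $Q_1,Q_2,Q_3$ with unlimited waiting room. Type $i$ customers join $Q_i$ in a Poisson stream of rate $\lambda_i>0$ and have exponential service times of rate $\mu_i>0$, all independently. Switches take no time, and an interrupted service is later restarted with a fresh exponential duration. For a fixed integer $N\geq1$, the server obeys the following rules.
\begin{enumerate}[1.]
\item Whenever $Q_1$ is nonempty, it serves $Q_1$. When $Q_1$ empties, it moves to $Q_2$.
\item Subject to rule 1, it stays at $Q_2$ until $Q_2$ is empty, and then moves to $Q_3$.
\item Subject to rule 1, it stays at $Q_3$ until $Q_2$ holds $N$ customers or $Q_3$ is empty, and then moves to $Q_2$.
\end{enumerate}
The server is idle only when the system is empty, and we then place it at $Q_3$.

Put $\rho_i=\lambda_i/\mu_i$ and $\rho=\rho_1+\rho_2+\rho_3$. All parameters except $\lambda_3$ are fixed, with $\rho_1+\rho_2<1$. For a fixed $\omega>0$ and small $\varepsilon>0$, let
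\begin{equation}\label{eq:scale}
\lambda_3=\mu_3(1-\rho_1-\rho_2)-\varepsilon\omega>0,
\qquad\text{so that}\qquad 1-\rho=\varepsilon\omega/\mu_3 .
\end{equation}
As in \cite{Liu2014}, define $\eta$ by
\begin{equation}\label{eq:eta}
\frac1\eta=\frac{\mu_3^2}{\omega}\left(\frac{\rho_1}{\mu_1}+\frac{\rho_2}{\mu_2}+\frac{1-\rho_1-\rho_2}{\mu_3}\right).
\end{equation}

The queue lengths $X_1,X_2,X_3$ and the server position $S$ form a Markov chain with bounded rates, irreducible on the states reachable from the empty state. It is ergodic by Foster's criterion, since $\sum_iX_i/\mu_i$ has drift $\rho-1<0$ outside the empty state. From now on these variables have their stationary law, which depends on $\varepsilon$. We call $X_3$ the \emph{level} and $Z=(X_1,X_2,S)$ the \emph{phase}. The set of phases is
\[
\mathcal{E}=\{(i,j,1):i\geq1,\,j\geq0\}\cup\{(0,j,2):j\geq1\}\cup\{(0,j,3):0\leq j<N\}.
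\]

The preemptive priority system with $N$-policy vacations, called Model II in \cite{Liu2014}, is the following chain on $\mathcal{E}$, in which $s=3$ stands for a vacation. From $(i,j,s)$:
\begin{itemize}
\item at rate $\lambda_1$ it jumps to $(i+1,j,1)$;
\item at rate $\lambda_2$ it jumps to $(i,j+1,s)$, except that $(0,N-1,3)$ jumps to $(0,N,2)$;
\item if $s\in\{1,2\}$, then at rate $\mu_s$ a type $s$ customer leaves, and the server goes to the first nonempty queue among $Q_1,Q_2$, or on vacation if both are empty.
\end{itemize}
Its generator $A$ does not depend on $\varepsilon$, has bounded rates, and has finitely many nonzero entries in each column. It is irreducible, as every phase communicates with $(0,0,3)$.

At levels $n\geq2$ of the polling system, type 1 and type 2 events move the phase according to $A$ and keep the level, whereas type 3 events move the level and keep the phase. Let $p_n$ be the row vector with entries $p_n(u)=\PP\{Z=u,X_3=n\}$. For $u=(i,j,s)$, let $d(u)=\mu_3$ if $s=3$ and $d(u)=0$ otherwise. For $n\geq2$ and $u\in\mathcal{E}$, the balance equations read
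\begin{equation}\label{eq:balance}
(p_nA)(u)+\lambda_3\big[p_{n-1}(u)-p_n(u)\big]+d(u)\big[p_{n+1}(u)-p_n(u)\big]=0 .
\end{equation}

We shall use two textbook facts.
\begin{enumerate}
\item[(F1)] An irreducible chain on a countable set, with bounded rates and generator $G$, has at most one probability vector $p$ with $pG=0$, and such a vector is its stationary law \cite[Section 3.5]{Norris1997}. By Fubini's theorem, $Gf$ then has mean zero under $p$ for every bounded $f$.
\item[(F2)] If the Laplace transforms of nonnegative random variables converge on $(0,\infty)$ to that of a probability law, then the variables converge in distribution to that law \cite[Section XIII.1]{Feller1971}. If its distribution function is continuous, then the distribution functions converge uniformly (P\'olya's theorem).
\end{enumerate}

\section{Workload identity}\label{sec3}

For $k\in\{2,3\}$ and $t>0$, put
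\[
F_k(t)=\prod_{i=1}^{k}\left(1+\frac{t}{\mu_i}\right)^{-X_i}\in(0,1].
\]
This is the Laplace transform of the work in $Q_1,\dots,Q_k$, given the queue lengths. Let $I_k$ be the event that no customer of the types $1,\dots,k$ is in service.

\begin{pro}\label{pro1}
For $k\in\{2,3\}$ and $t>0$,
\begin{equation}\label{eq:work}
\left(1-\sum_{i=1}^{k}\frac{\lambda_i}{\mu_i+t}\right)\E F_k(t)=\E\big[F_k(t)\mathbf{1}_{I_k}\big],
\qquad
\PP(I_k)=1-\sum_{i=1}^{k}\rho_i .
\end{equation}
\end{pro}

\begin{pf}
Let $i\leq k$. A type $i$ arrival occurs at rate $\lambda_i$ and changes $F_k$ by $-tF_k/(\mu_i+t)$. While type $i$ is in service, a departure occurs at rate $\mu_i$ and changes $F_k$ by $tF_k/\mu_i$. This contributes $tF_k$ to the drift, whatever $i$ is. Nothing else changes $F_k$, so the generator $G$ of the polling system satisfies
\[
GF_k=tF_k\left(1-\mathbf{1}_{I_k}-\sum_{i=1}^{k}\frac{\lambda_i}{\mu_i+t}\right).
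\]
By (F1) this has mean zero, which is the first identity. The second follows by bounded convergence on letting $t\downarrow0$ with $\varepsilon$ fixed. \done
\end{pf}

\section{Model analysis}\label{sec4}

\subsection{The stable queues and the critically loaded queue}

\begin{pro}\label{pro2}
{\rm(a)} The laws of $Z$ are tight: for each $\gamma>0$ there is a finite set $K\subset\mathcal{E}$ with $\PP\{Z\notin K\}\leq\gamma$ for all $\varepsilon$.

{\rm(b)} As $\varepsilon\downarrow0$, we have $\PP\{\varepsilon X_3\leq\zeta\}\to1-\ee^{-\eta\zeta}$ for every $\zeta\geq0$, and
\[
\delta_\varepsilon:=\sup_{n\geq0}\PP\{X_3=n\}\to0 .
\]
\end{pro}

\begin{pf}
(a) On $I_2$ we have $X_1=0$ and $X_2<N$. Hence \eqref{eq:work} with $k=2$ gives
\begin{equation}\label{eq:g}
\E F_2(t)\geq g(t):=\frac{(1-\rho_1-\rho_2)(1+t/\mu_2)^{-N}}{1-\lambda_1/(\mu_1+t)-\lambda_2/(\mu_2+t)} .
\end{equation}
The function $g$ does not depend on $\varepsilon$, and $g(t)\to1$ as $t\downarrow0$. By Markov's inequality for $1-F_2(t)$,
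\[
\PP\{F_2(t)\leq1/2\}\leq2\big(1-g(t)\big).
\]
Choose $t>0$ so that the right side is at most $\gamma$, and let $K$ be the finite set of phases at which $F_2(t)>1/2$.

(b) On $I_3$ the system is empty, so $F_3(t)=1$. Since $\lambda_i/(\mu_i+t)=\rho_i-t\rho_i/(\mu_i+t)$, identity \eqref{eq:work} with $k=3$ gives
\begin{equation}\label{eq:pk}
\E F_3(t)=\left(1+\frac{t}{1-\rho}\sum_{i=1}^{3}\frac{\rho_i}{\mu_i+t}\right)^{-1}.
\end{equation}
Fix $\theta>0$ and take $t=\mu_3(\ee^{\theta\varepsilon}-1)$. As $\varepsilon\downarrow0$, we have $t\to0$, $t/(1-\rho)\to\theta\mu_3^2/\omega$ and $\rho_3\to1-\rho_1-\rho_2$. By \eqref{eq:eta}, $\E F_3(t)\to(1+\theta/\eta)^{-1}$. Moreover $F_3(t)=F_2(t)\ee^{-\theta\varepsilon X_3}$, so \eqref{eq:g} yields
\[
0\leq\E\,\ee^{-\theta\varepsilon X_3}-\E F_3(t)\leq1-\E F_2(t)\leq1-g(t)\to0 .
\]
Thus $\E\,\ee^{-\theta\varepsilon X_3}\to\eta/(\eta+\theta)$. By (F2), the distribution function of $\varepsilon X_3$ converges uniformly to the exponential one with rate $\eta$. The latter is continuous, so the largest jump $\delta_\varepsilon$ of the former tends to zero. \done
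\end{pf}

\subsection{Summing the balance equations}

\begin{pro}\label{pro3}
For every integer $m\geq2$, the vector $\nu=p_2+\dots+p_m$ satisfies $|(\nu A)(u)|\leq2\mu_3\delta_\varepsilon$ for all $u\in\mathcal{E}$.
\end{pro}

\begin{pf}
The sum of \eqref{eq:balance} over $n=2,\dots,m$ telescopes to
\[
(\nu A)(u)=\lambda_3\big[p_m(u)-p_1(u)\big]+d(u)\big[p_2(u)-p_{m+1}(u)\big].
\]
Each bracket is at most $\delta_\varepsilon$ in absolute value, and $\lambda_3,d(u)\leq\mu_3$. \done
\end{pf}

\subsection{Main result}

\begin{thm}\label{thm1}
Consider the system of Section \ref{sec2}, with $\rho_1+\rho_2<1$, with $\lambda_3$ as in \eqref{eq:scale} and with $\eta$ as in \eqref{eq:eta}. Model II has a unique stationary law $\pi$, and for all $u\in\mathcal{E}$ and $\zeta\geq0$,
\begin{equation}\label{eq:main}
\lim_{\varepsilon\downarrow0}\PP\{Z=u,\ \varepsilon X_3\leq\zeta\}=\pi(u)\big(1-\ee^{-\eta\zeta}\big).
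\end{equation}
In particular, if $\mathcal{L}$ is the joint distribution function of the two queue lengths under $\pi$, then for all $x_1,x_2,\zeta\geq0$,
\[
\lim_{\varepsilon\downarrow0}\PP\{X_1\leq x_1,\ X_2\leq x_2,\ \varepsilon X_3\leq\zeta\}=\mathcal{L}(x_1,x_2)\big(1-\ee^{-\eta\zeta}\big).
\]
\end{thm}

\begin{pf}
Fix $\zeta>0$ and, for $\varepsilon\leq\zeta/2$, put
\[
\nu_\varepsilon(u)=\PP\{Z=u,\ 2\leq X_3\leq\zeta/\varepsilon\}.
\]
Since $\mathcal{E}$ is countable, every sequence $\varepsilon\downarrow0$ has a subsequence along which $\nu_\varepsilon$ converges pointwise to some $\nu\geq0$. We identify $\nu$ by two properties.

First, each column of $A$ has finitely many nonzero entries. So Proposition \ref{pro3} with $m=\lfloor\zeta/\varepsilon\rfloor$, together with $\delta_\varepsilon\to0$, gives $\nu A=0$.

Second, $\nu_\varepsilon(u)\leq\PP\{Z=u\}$, so by Proposition \ref{pro2}(a) no mass is lost in the limit. By Proposition \ref{pro2}(b) and the bound $\PP\{X_3\leq1\}\leq2\delta_\varepsilon$,
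\[
\sum_{u\in\mathcal{E}}\nu(u)=\lim_{\varepsilon\downarrow0}\PP\{2\leq X_3\leq\zeta/\varepsilon\}=1-\ee^{-\eta\zeta}>0 .
\]

By (F1), $\nu/(1-\ee^{-\eta\zeta})$ is therefore the unique stationary law $\pi$ of Model II. The limit is the same for every subsequence, so $\nu_\varepsilon(u)\to\pi(u)(1-\ee^{-\eta\zeta})$ as $\varepsilon\downarrow0$. Restoring the levels $0$ and $1$ adds at most $2\delta_\varepsilon$, which proves \eqref{eq:main} for $\zeta>0$. For $\zeta=0$, the probability in \eqref{eq:main} is at most $\delta_\varepsilon\to0$. The last assertion follows by adding \eqref{eq:main} over the finitely many phases $(i,j,s)$ with $i\leq x_1$ and $j\leq x_2$. \done
\end{pf}

The last assertion is Theorem 1 of \cite{Liu2014}. Formula \eqref{eq:main} also records the position of the server.

\begin{rmk}
The convention at the empty state does not affect the result. Suppose that an idle server waited at $Q_3$ while fewer than $N$ customers, all of type 2, were present. Then $(1+t/\mu_2)^{-N}\leq F_3(t)\leq1$ on $I_3$, so \eqref{eq:pk} would hold up to a factor tending to $1$ as $t\downarrow0$, uniformly in $\varepsilon$. The rest of the proof is unchanged.
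\end{rmk}

\section{Conclusions}\label{sec5}

We have proved the heavy-traffic limit of the three-queue threshold polling system from one workload identity and one telescoping sum. The constant $\eta$ is read off from the workload, and the only property of the stationary law of Model II that is used is its uniqueness.

The threshold enters the estimates only in \eqref{eq:g}, where it bounds the content of the stable queues while the server is away from them. Policies without such a bound, such as the $k$-limited policies of \cite{Boon2014}, would need another argument for tightness. The proof also gives no rate of convergence, which would require a quantitative version of its last step.

\end{document}
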